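# The Exploration Cost of Robust Aggregation in Decentralized Parallel Policy Gradient

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Parallel reinforcement learning (RL) is meant to save data, and robust aggregation is its standard defense against Byzantine agents. We show that the two conflict even when all agents are honest. Suppose that a trajectory is rewarded with probability $p$, and let $m\ge2$ be the size of the smallest set of agents that activates the network under bootstrap percolation. For a fixed network, batch size and momentum, and small step sizes, every memoryless rule that resists outliers and reaches consensus geometrically needs $\Omega(p^{-m})$ iterations to raise $p$ substantially. Coordinate trimmed mean (CTM) attains this exponent on a combination lock. On random regular networks of large fixed degree with $N$ agents, CTM without momentum needs $\exp(\Omega(\min\{N,1/p\}))/\sqrt N$ iterations. With tabular softmax policies, positive rewards and no baseline, every such rule that stays within the range of its inputs converges with positive probability to each deterministic policy, including the worst. We then propose a defense based on cumulative link budgets. For tabular softmax policies, comparable initial distributions and sufficiently well-connected honest agents, it discards no honest message with high probability. It converges to the optimal policy when the Byzantine fraction is small relative to the gaps between action values. With a bounded number of attackers on an expander and extra communication, it has linear speedup on the lock, up to logarithmic and horizon factors.**

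*Index Terms*—**Reinforcement learning, decentralized policy gradient, Byzantine-resilience, exploration, bootstrap percolation.**

## I. Introduction

In parallel reinforcement learning (RL), several agents interact with copies of one environment and train a common policy. The gain should be greatest when useful trajectories are rare, because one agent's discovery can then serve all the others.

The work of [1] proposes decentralized parallel policy gradient (DP-PG), in which agents average their parameters over a peer-to-peer network. Its Byzantine-resilient variant, BRDP-PG, aggregates with coordinate trimmed mean (CTM). The stationarity bound for BRDP-PG contains a term that does not vanish. The paper closes by noting that CTM loses information and by suggesting the study of other robust rules. This leaves three questions. How much does the lost information cost? Would another robust rule cost less? Can the loss be avoided?

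The difficulty is that, within one round, a discovery looks like an attack. One agent reports a change that no other agent has seen. A robust rule ignores the report, and consensus pulls the discoverer back. The change survives only if enough agents, suitably placed, make discoveries at nearly the same time.

We first quantify this effect in the Byzantine-free case. For general smooth policies with reward probability $p$, the learning time of every memoryless robust rule is $\Omega(p^{-m})$, where $m$ is the contagion number of the network. The network, batch size and momentum are fixed here, and the step size is small. CTM attains the exponent, so no other rule in the class improves it. On large sparse networks, the learning time of CTM becomes exponential in $1/p$.

Second, we show that dense rewards do not remove the problem, because a softmax policy makes its own exploration rare. In the tabular setting with positive rewards and no baseline, every deterministic policy becomes a possible limit. A single agent, by contrast, converges to an optimal policy almost surely.

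Third, we propose budgeted decentralized parallel policy gradient (BDP-PG). Each neighbor may move a coordinate, in total, by at most a fixed multiple of the agent's own accumulated movement. We analyze it for tabular softmax policies, under conditions on the honest network and the initial distributions. With high probability it keeps every honest message. Under an action-gap condition, it reaches the exact optimal policy despite attacks, using single trajectories and a constant step size. On a lock of depth $H$ with $2^H$ agents and one attacker, it needs polynomially many trajectories per agent. BRDP-PG, given the same step size and the same number of communication rounds per trajectory, needs doubly exponentially many even without the attacker.

Section II reviews earlier work. Section III analyzes robust aggregation, and Section IV develops BDP-PG. Section V compares them on one network, and Section VI concludes. The proofs are in the appendices.

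## II. Related Works

Byzantine-resilient policy gradient is studied with a server in [3], [5], with agreement among all agents in [4], and over general networks in [1]. The work of [5] gives global convergence rates using a momentum schedule and assumptions on the policy class. Value-based methods appear in [6], [7]. Our lower bounds do not contradict these guarantees, which use batches or averaging windows that grow with the required accuracy, or allow a residual error.

For decentralized optimization, [8] and [9] give general criteria for robust rules. Both criteria imply the resilience property used below. The work of [10] obtains exact convergence by identifying machines whose data distributions differ from a common honest one. The closest negative result is [11], which shows that median-type rules can fail under skewed noise without any attack, and proposes clipping and momentum. We determine the exact network-dependent exponent of the slowdown for rare rewards. We also show that no fixed momentum or batch size removes the failure in policy gradient. Filtering by accumulated statistics goes back to [12], where a server compares sums of gradients. Our test is local, and it compares the traffic on a link with the receiver's own gradient magnitudes.

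Trimmed consensus on robust graphs is analyzed in [13], and its connection with bootstrap percolation is observed in [14]. Lemma 1 uses their argument. Contagious sets in sparse graphs are studied in [15]. To our knowledge, the size of the smallest contagious set has not previously been identified as an exponent of learning time.

For one agent, softmax policy gradient converges almost surely to an optimum with any constant step size [16], [17]. Natural policy gradient can instead commit to a wrong action [18]. We show that robust aggregation causes such commitment in ordinary policy gradient. The proof of Theorem 4 adapts the action-ordering argument of [16] to adversarial perturbations.

## III. Parallel Reinforcement Learning with Robust Aggregation

### A. Problem Statement

We use the model of [1]. There are $N\ge2$ agents on an undirected graph, and $\mathcal N_i$ is the neighborhood of agent $i$. They share a Markov decision process (MDP) with horizon $H$ and discount factor $\gamma\in(0,1]$. Agent $i$ has initial distribution $\rho_i$ and parameter $\theta_i\in\mathbb R^D$. All agents start at $\theta^0$. **In this section, all agents are honest.**

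At iteration $t$, agent $i$ samples $B$ independent trajectories and averages their gradient estimates into $g_i^t$. With step size $\alpha$, momentum $\beta\in[0,1)$ and $v_i^{-1}=0$, it updates
$$v_i^t=\beta v_i^{t-1}+(1-\beta)g_i^t,\qquad y_i^t=\theta_i^t+\alpha v_i^t,\qquad \theta_i^{t+1}=\mathcal T_i(y^t).\tag{1}$$
Here $\mathcal T$ is a fixed deterministic aggregation rule. We write $\|\cdot\|$ for the maximum norm and $\operatorname{diam}x=\max_{i,j}\|x_i-x_j\|$. Positive constants $c,C$ may change from line to line.

In the *tabular softmax setting*, the MDP is finite, each state is reachable and belongs to one step $h$, the $\rho_i$ have a common support, and $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. The GPOMDP estimator [2] with constant baselines $b^h$ is
$$g(s,a)=\mathbf 1\{s^h=s\}\big(\mathbf 1\{a^h=a\}-\pi_\theta(a|s)\big)G^h,\qquad G^h=\sum_{k\ge h}(\gamma^kr^k-b^k),\tag{2}$$
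and we assume $|G^h|\le C_g$.

The *combination lock* is a tabular example with $H$ successive states. Each has a right action, which advances, and a wrong action, which leads to reward-free states with no further choices. Taking all $H$ right actions earns reward 1. We set $\gamma=1$, $b^h=0$ and $\theta^0=0$, so the initial return is $2^{-H}$ and $C_g=1$.

### B. Robust Aggregation Rules

Agent $i$ is prepared for $q_i$ Byzantine neighbors, where $1\le q_i<|\mathcal N_i|$.

*Definition 1:* The rule $\mathcal T$ is *robust* if the following hold for some $C_0\ge1$ and $\lambda_0\in(0,1)$.

- **(R1) Resilience.** For every $S\subset\mathcal N_i$ with $|S|\le q_i$,
$$\|\mathcal T_i(y)-y_i\|\le C_0\max_{j\in\mathcal N_i\setminus S}\|y_j-y_i\|.$$
- **(R2) Consensus.** If $\operatorname{diam}x^0=0$ and $x^{t+1}=\mathcal T(x^t+u^t)$, then
$$\operatorname{diam}x^t\le C_0\sum_{s<t}\lambda_0^{t-1-s}\max_i\|u_i^s\|.$$

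The rule is *range-preserving* if every output coordinate lies between the smallest and largest inputs in that coordinate.

Property (R1) follows from the contraction condition of [8] and from the robust summation condition of [9], when these hold for every choice of $q_i$ Byzantine neighbors. Property (R2) holds whenever an attack-free round contracts the variance across agents by a fixed factor. Clipping at a fixed radius, penalty methods and filters with memory are outside this definition.

In each coordinate, CTM deletes the $q_i$ largest and $q_i$ smallest neighboring values and averages the remainder with the agent's own value. BRDP-PG is (1) with CTM and $\beta=0$. The network conditions of [1] imply the following.

*Assumption 1:* We have $2q_i<|\mathcal N_i|$. Among any two disjoint nonempty sets of agents, one contains an agent $i$ with more than $q_i$ neighbors outside that set.

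*Lemma 1:* Under Assumption 1, CTM is robust and range-preserving, with constants depending only on $N$.

*Definition 2:* Starting from a set $S$, repeatedly add any agent $i$ that has more than $q_i$ neighbors in the current set. Denote the final set by $\langle S\rangle$. Call $S$ *contagious* if $\langle S\rangle$ contains all agents. The *contagion number* $m$ is the smallest size of a contagious set.

Always $m\ge2$. On a complete graph with $q_i=q$, we have $m=q+1$.

Fix $\lambda\in(\max\{\lambda_0,\beta\},1)$, and measure recent gradient activity by
$$\psi^t=\alpha\sum_{s<t}\lambda^{t-1-s}\max_i\|g_i^s\|.$$

*Lemma 2:* For a robust rule there is $C_1\ge2$, depending only on $C_0,\lambda_0,\beta,\lambda$, such that the following hold for every gradient sequence.

(a) $\operatorname{diam}\theta^t\le C_1\psi^t$ and $\|\theta_i^{t+1}-\theta_i^t\|\le C_1\psi^{t+1}$.

(b) If $\alpha\|g_j^r\|\le\varrho$ for all $j\notin S$ and $s\le r<s+n$, then every $i\notin\langle S\rangle$ satisfies
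$$\|\theta_i^{s+n}-\theta_i^s\|\le C_1^n(\psi^s+\varrho).$$

Both lemmas are proved in Appendix A.

### C. Convergence Analysis under Sparse Rewards

Call a trajectory *rewarded* if it contains a nonzero reward. Let $p_i(\theta)$ be the probability of this event for agent $i$, and let $Z_i^t$ count the rewarded trajectories in its batch.

*Assumption 2:* $\|g_i^t\|\le C_gZ_i^t/B$ and $p_i(\theta)\le p\,e^{\Gamma\|\theta-\theta^0\|}$.

For GPOMDP with zero baseline, this follows from bounded rewards and bounded scores, as assumed in [1]. One takes $p=\max_ip_i(\theta^0)$ and $\Gamma=H\sup\|\nabla\log\pi_\theta\|_1$. No tabular structure is needed. On the lock, $\Gamma=2H$ is valid.

*Theorem 1:* (a) Let $\mathcal T$ be robust, let Assumption 2 hold, and let $\alpha\Gamma C_g\le1$. There is $C$, depending only on $N,C_0,\lambda_0,\beta$, such that for every $T$,
$$\mathbb P\big\{p_i(\theta_i^t)>Cp\text{ for some }i\text{ and }t\le T\big\}\le C\alpha\Gamma C_g\,Tp\,(Bp)^{m-1}.\tag{3}$$

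(b) Fix a network satisfying Assumption 1. Run BRDP-PG on the lock with $B=1$ and $\alpha\le1/(2H)$. As $H\to\infty$, the expected time until all agents have return at least $1/2$ is
$$\Theta\big(2^{mH}/(\alpha H)\big).$$

*Remark:* A lone agent with the same step size needs $O(2^H/(\alpha H))$ iterations. Robust cooperation therefore changes the exponent from $1$ to $m$, and CTM already has the best exponent in the class. Appendix B gives the proof.

The constants in Theorem 1 depend on $N$. The next result is uniform in $N$.

*Assumption 3:* The network is $d$-regular, $q_i=q$, and $d-2q>\sqrt{8d}$. For some $\xi\in(0,1)$, every nonempty set $U$ of at most $\xi N$ agents spans fewer than $3|U|/2$ edges.

For fixed $d\ge3$ and some $\xi=\xi(d)$, a random $d$-regular graph has the second property with probability tending to one [19, Sec. 4.6]. We also allow extra communication: each batch gradient may be reused for $R\ge1$ consecutive rounds of (1).

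*Theorem 2:* Under Assumptions 2 and 3, there is $c=c(d,q,\xi)>0$ with the following property. Run BRDP-PG with any $B$ and $R$, and with $\alpha\Gamma C_g\log N\le c$. With probability at least $1-e^{-cN}$, all reward probabilities remain at most $ep$ during the first
$$T=\Big\lfloor N^{-1/2}\exp\big(c\min\{N,1/(Bp)\}\big)\Big\rfloor\tag{4}$$
batches.

*Remark:* Tuning the batch size does not restore data efficiency. Suppose $N\ge C\log(N/p)$. Then either $B\ge1/(Cp\log(N/p))$, or (4) gives $T\ge1/p$. In both cases each agent uses $\Omega(1/(p\log(N/p)))$ trajectories, almost as many as it needs to find a reward alone. Appendix C gives the proof.

### D. Convergence Analysis under Positive Rewards

For a deterministic policy $\mu$, let $\mathcal S_\mu$ be the set of states that it can reach. Let $\mathcal E_\mu$ be the event that $\pi_{\theta_i^t}(\mu(s)|s)\to1$ for all agents $i$ and all $s\in\mathcal S_\mu$.

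*Theorem 3:* In the tabular softmax setting, suppose that $G^h\ge G_{\min}>0$ on all trajectories. Let $\mathcal T$ be robust and range-preserving, and let $\alpha\le1$. For every $\theta^0$, $B$, $\beta$ and every deterministic policy $\mu$,
$$\mathbb P(\mathcal E_\mu)>0\qquad\text{and}\qquad\mathbb P(\mathcal E_\mu)\ge1-C(Bp_\mu)^\kappa,$$
where $p_\mu=\max_{s\in\mathcal S_\mu}(1-\pi_{\theta^0}(\mu(s)|s))$. The constants $C,\kappa>0$ do not depend on $\alpha$, $B$ or $\theta^0$.

*Remark:* The hypothesis holds with zero baseline and rewards bounded below by a positive number. Every sampled action is then reinforced. In expectation, rare large corrections balance this reinforcement, but a robust rule removes them. Decreasing the step size does not shrink the guaranteed trapping region. Appendix D gives the proof.

## IV. Byzantine-Resilient Parallel Reinforcement Learning with Link Budgets

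### A. Problem Statement

We now work in the tabular softmax setting with $n$ honest agents, forming $\mathcal H$, and a set $\mathcal B$ of Byzantine agents. Write $\mathcal B_i=\mathcal B\cap\mathcal N_i$. Byzantine agents may collude, see everything sampled so far, and send different messages to different neighbors.

Let $w=1/(1+\max_i|\mathcal N_i|)$ and $W=I-w\mathbf L$, where $\mathbf L$ is the Laplacian of the honest subgraph. For honest $i,j,v$, define
$$\chi_{ij}(v)=\sum_{t\ge0}\big|(W^t)_{iv}-(W^t)_{jv}\big|.$$

*Assumption 4:* For known $\nu,\Lambda\ge1$ and all $i,j\in\mathcal H$,
$$\rho_i\le\nu\rho_j,\qquad\sum_v\chi_{ij}(v)\le\Lambda,\qquad w\sum_v\chi_{ij}(v)|\mathcal B_v|\le\frac1{24\nu}.\tag{5}$$

Let $\sigma_W=\|W-\mathbf{11}^\top/n\|_2$. Two rows of $W^t$ differ by at most $\sqrt2\sigma_W^t$ in $\ell_2$ and by at most $2$ in $\ell_1$. Hence one can take $\Lambda=O(\log n/(1-\sigma_W))$, and the left side of the last condition is at most
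$$w\min\Big\{\Lambda\max_v|\mathcal B_v|,\ \frac{(2\sum_v|\mathcal B_v|^2)^{1/2}}{1-\sigma_W}\Big\}.\tag{6}$$
On a complete graph, $\Lambda=2N/n$ is valid, and the last condition reads $|\mathcal B|/n\le1/(48\nu)$.

### B. Budgeted Decentralized Parallel Policy Gradient (BDP-PG)

Agents in the same environment make discoveries at different times but at comparable rates. An agent's own history therefore indicates how much traffic an honest link should carry. In Algorithm 1, $F_i$ records this history and $E_{ij}$ records the traffic. Absolute values are entrywise, and $\ell=\log(3ND/\delta)$ for a failure probability $\delta$.

**Algorithm 1** BDP-PG at honest agent $i$

Initialize $\theta_i=\theta^0$, $F_i=C_g\ell\mathbf 1$ and $E_{ij}=0$, and trust all neighbors. In rounds $t=0,1,\dots$:

1. If $R$ divides $t$, sample one trajectory, compute $g_i$ by (2), and add $|g_i|$ to $F_i$.
2. Send $y_i=\theta_i+\alpha g_i$. Receive $\tilde y_j$ from each trusted $j$, and add $|\tilde y_j-y_i|$ to $E_{ij}$.
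3. Permanently stop trusting $j$ if $\|\tilde y_j-y_i\|>2\Lambda\alpha C_g$, or if an entry of $E_{ij}$ exceeds the same entry of $24\nu\Lambda\alpha RF_i$.
4. Set $\theta_i\leftarrow y_i+w\sum_{j\text{ trusted}}(\tilde y_j-y_i)$.

The $R$ rounds that use one trajectory form a *period*.

### C. Convergence Analysis

Let $\bar\theta$ and $\bar g$ be averages over the honest agents. Define
$$\varepsilon=\frac{96\nu^2\Lambda|\mathcal B|}{n},\qquad \hat F_i=C_g\ell\mathbf 1+\sum_{\text{periods}}\mathbb E\big[|g_i|\,\big|\,\text{past}\big],\qquad\hat F=\frac1n\sum_{i\in\mathcal H}\hat F_i.$$

*Lemma 3:* Let Assumption 4 hold and $\alpha\le1/(16H\Lambda C_g)$. Under any attack, the following hold with probability at least $1-\delta$. Honest neighbors trust each other forever, and honest parameters always differ by at most $1/(8H)$. After every period,
$$\Big|\frac{\bar\theta-\theta^0}{\alpha R}-\sum_{\text{periods}}\bar g\Big|\le\varepsilon\hat F\quad\text{entrywise}.\tag{7}$$

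*Remark:* With $R=1$ and no attacker, BDP-PG thus coincides with DP-PG forever, with probability at least $1-\delta$. Under attack, the error in each coordinate is proportional to the honest activity in that coordinate, plus a fixed allowance. Appendix E gives the proof.

Let $Q^*(s,a)$ be the optimal expected value of $\sum_{k\ge h}\gamma^kr^k$ after taking $a$ at $s$.

*Theorem 4:* Under the conditions of Lemma 3, suppose that $|Q^*(s,a)-Q^*(s,b)|\ge\Delta>2\varepsilon C_g$ for all $s$ and $a\ne b$. For any $R\ge1$, any $\theta^0$ and any attack, all honest policies converge to the optimal policy with probability at least $1-\delta$.

*Remark:* On a complete graph, this permits a Byzantine fraction of order $\Delta/(\nu^2C_g)$. It needs no growing batch, decaying step size or forced exploration. Appendix F gives the proof.

*Theorem 5:* On the lock, assume the conditions of Lemma 3 with $\nu=1$ and $\varepsilon\le1/4$. Choose $\alpha$ and $R$ so that $\alpha R=1/(8H\ell(\varepsilon+1/n))$. Under any attack, with probability at least $1-\delta$, at most
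$$C\Big(H^2+H^3\ell\,(1+\Lambda|\mathcal B|)\frac{2^H}{n}\Big)\tag{8}$$
periods begin with some honest return below $1/2$. Here $C$ is an absolute constant.

*Remark:* Agents using the initial policy need order $2^H/n$ trajectories each before any of them sees a reward. For bounded $|\mathcal B|$ on an expander with $n\le2^H$, (8) matches this up to logarithms and a polynomial in $H$. Appendix G gives the proof.

## V. Comparison on a Sparse Network

Take the lock with $N=2^H$ agents on a random $d$-regular graph, where $d$ is a large constant and $q=1$. With probability tending to one, Assumption 3 holds and all nontrivial adjacency eigenvalues have modulus at most $2\sqrt d$ [20]. The members of any set of at most $N/2$ agents then have, on average, at least $(d-2\sqrt d)/2$ neighbors outside it. This gives Assumption 1.

If one agent is Byzantine, $\mathbf L$ differs from $dI$ by at most $2\sqrt d+1$ on vectors with zero sum. Thus $\sigma_W=O(d^{-1/2})$, and (6) gives Assumption 4 with $\Lambda=O(H)$. Theorems 2 and 5 both apply with $\alpha$ of order $H^{-2}$.

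*Corollary 1:* On this network, for fixed $\delta$ and large $H$, there is a common choice of $\alpha$ and $R$ for which each bound below holds with probability at least $1-\delta$.

| Method | Attackers | Trajectories per agent to reach return $1/2$ |
|---|---|---|
| BRDP-PG, $B=1$ | none | $\exp(\Omega(2^H))$ |
| BRDP-PG, any $B$ | none | $\Omega(2^H/H)$ |
| BDP-PG | one | $O(H^5)$ |

The comparison counts trajectories. All three rows use order $2^H/H$ communication rounds per batch.

## VI. Conclusions

Under sparse rewards, the cost of memoryless robust aggregation is governed by the contagion number of the network, and no rule in this class has a better exponent than CTM. The same mechanism can trap softmax policy gradient at any deterministic policy. Link budgets avoid both effects under the conditions of Section IV. Our positive results do not cover tied action values or general policy classes, and the speedup uses extra communication. Removing these restrictions remains open.

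## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Every value retained by CTM lies within the range of the neighbors outside $S$, for any $|S|\le q_i$. This gives (R1) and range preservation.

Consider one coordinate. CTM is monotone, odd, and commutes with adding constants. It is therefore nonexpansive in the maximum norm. Suppose $y\ge0$, and $y\ge a$ on a set $U$. Then $\mathcal T_i(y)\ge a/N$ if $i\in U$. The same holds if $i$ has more than $q_i$ neighbors in $U$, because its $(q_i+1)$-th largest neighboring value is retained. Consequently,
$$y\ge0\ \text{ and }\ y\ge a\text{ on a contagious set}\quad\Longrightarrow\quad\mathcal T^N(y)\ge aN^{-N}.\tag{9}$$

For every $U$, either $U$ or its complement is contagious. Otherwise the complements of $\langle U\rangle$ and $\langle U^c\rangle$ would violate Assumption 1. Split the agents at the midpoint of their range and apply (9) or its reflection. This shows that $\mathcal T^N$ contracts the range by $1-N^{-N}/2$. Nonexpansiveness gives
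$$\operatorname{diam}x^{t+N}\le(1-N^{-N}/2)\operatorname{diam}x^t+2\sum_{s=t}^{t+N-1}\max_i\|u_i^s\|,$$
and iteration yields (R2). ∎

*Lemma 2.* Expanding the momentum gives $\alpha\|v_i^{t-1}\|\le\psi^t$. Insert the same expansion into (R2), and use $(k+1)\max\{\lambda_0,\beta\}^k\le C\lambda^k$. This bounds the diameter. Property (R1) with $S=\emptyset$ then bounds the increment, since $\psi^t\le\psi^{t+1}/\lambda$.

For (b), let $U$ be the complement of $\langle S\rangle$, and put $e^r=\max_{j\in U}\|\theta_j^r-\theta_i^s\|$. Each $j\in U$ has at most $q_j$ neighbors outside $U$, and $\alpha\|v_j^r\|\le\psi^s+\varrho$. By (R1),
$$e^{r+1}\le(1+2C_0)(e^r+\psi^s+\varrho).$$
Since $e^s\le C\psi^s$, the claim follows for large enough $C_1$. ∎

## Appendix B: Proof of Theorem 1

**Part (a).** Put $\eta=\alpha C_g/B$. Extend the run to negative times with zero gradients. Let $\phi^t$ be the common limit of the run in which all gradients from time $t$ onward are replaced by zero. By Lemma 2(a), this limit exists, $\phi^0=\theta^0$, and
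$$\|\theta_i^t-\phi^t\|\le C\psi^t\le C/\Gamma.\tag{10}$$
Let $\tau$ be the first $t$ with $\|\phi^t-\theta^0\|>1/\Gamma$. Before $\tau$, all reward probabilities are at most $Cp$. It suffices to bound $\mathbb P(\tau\le T)$.

Fix $t$. List the rewarded trajectories sampled up to time $t$ by their ages $0\le a_1\le a_2\le\cdots$. We claim that, for some $\kappa\in(0,1)$,
$$\|\phi^{t+1}-\phi^t\|\le C\eta\sum_{j\ge m}\lambda^{\kappa a_j}.\tag{11}$$
Thus the $m-1$ most recent discoveries contribute nothing by themselves.

Put $\omega=\sum_{j\ge m}\lambda^{a_j}$, so that $\psi^{t+1}\le\eta(m-1+\omega)$. If $\omega\ge1$, then (11) follows from (10) and Lemma 2(a).

Suppose $\omega<1$. Fix $K>2$ with $C_1^2\lambda^{K-2}\le1$, and take any $L>0$ with $\lambda^L\ge\omega$. Then $a_j\ge L$ for $j\ge m$. Among the $m$ intervals $(LK^{-k},LK^{1-k}]$, $1\le k\le m$, one contains none of $a_1,\dots,a_{m-1}$. Write it as $(x,Kx]$, and set $n=\lfloor x\rfloor$ and $s=t-n$.

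Fewer than $m$ agents are rewarded during $[s,t]$, so they form a noncontagious set $S$. The older rewards give
$$\psi^s\le\eta\sum_{a_j>n}\lambda^{a_j-n-1}\le C\eta\lambda^{(K-1)x}.$$
Choose $i\notin\langle S\rangle$, and consider the two runs that define $\phi^t$ and $\phi^{t+1}$. They agree at time $s$. In either run, Lemma 2(b) with $\varrho=0$ puts agent $i$ at time $t+n+1$ within $C_1^{2n+1}\psi^s\le C\eta\lambda^x$ of $\theta_i^s$. At that time the activity is at most $\lambda^n\psi^{t+1}\le C\eta\lambda^x$. By (10), both limits are within $C\eta\lambda^x$ of $\theta_i^s$.

Set $\kappa=K^{-m}$, so that $x\ge\kappa L$. Letting $\lambda^L$ decrease to $\omega$ bounds the left side of (11) by $C\eta\omega^\kappa$. Subadditivity of $z\mapsto z^\kappa$ proves (11).

Each $j\ge m$ with $a_j=u$ determines a distinct set $\{1,\dots,m-1,j\}$ of $m$ rewarded trajectories of age at most $u$. There are at most $((u+1)NB)^m$ candidate sets. By successive conditioning, a given candidate is entirely rewarded and sampled before $\tau$ with probability at most $(Cp)^m$. Hence
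$$\mathbb E\big[\mathbf 1\{t<\tau\}\|\phi^{t+1}-\phi^t\|\big]\le C\eta(Bp)^m\sum_{u\ge0}(u+1)^m\lambda^{\kappa u}\le C\eta(Bp)^m.$$
Sum over $t<T$ and apply Markov's inequality to obtain (3).

**Part (b).** The lower bound follows from (a) and Lemma 1, with $p=2^{-H}$ and $\Gamma=2H$.

Let $\varsigma(z)=1/(1+e^{-z})$. By symmetry, agent $i$ has logits $(z_i/2,-z_i/2)$ at every level. A reward adds $2\alpha\varsigma(-z_i)$ to $z_i$. The minimum $z=\min_iz_i\ge0$ never decreases, and $z_i\le z+C$ by Lemma 2(a).

For $2\le k\le H$, consider the stage in which $2^{-k}\le\varsigma(z)^H<2^{1-k}$. There,
$$\varsigma(-z)\ge-\tfrac12\log\varsigma(z)\ge ck/H.$$
The derivative of $\log\varsigma(z)^H$ is thus at least $ck$, so the stage occupies a $z$-interval of length at most $C/k$.

In a block of $N$ iterations, all members of a smallest contagious set are rewarded in the first iteration with probability at least $2^{-mk}$. By (9) and monotonicity, $z$ then rises by at least $c\alpha k/H$. The stage therefore has expected length at most $C2^{mk}(1+H/(\alpha k^2))$. Summing over $k$ gives $C2^{mH}/(\alpha H)$. With $N=m=1$, the same calculation gives the stated bound for a lone agent. ∎

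## Appendix C: Proof of Theorem 2

**Graph estimates.** If $0<|S|\le\xi N/4$, then $|\langle S\rangle|<4|S|$. Otherwise the first $4|S|$ activated agents would span at least $6|S|$ edges, contrary to Assumption 3.

Put $U=\langle S\rangle$. Every nonempty subset of $U$ has a vertex of induced degree at most two. The edges within $U$ can therefore be oriented with out-degrees at most two. The oriented adjacency matrix has row sums at most $2$ and column sums at most $d$. Hence the undirected adjacency matrix of $U$ has spectral norm at most $\sqrt{8d}$.

Scalar CTM maps vectors supported on $U$ to vectors supported on $U$, because every other agent has at most $q$ neighbors in $U$. It also satisfies
$$|\mathcal T_i(y)-\mathcal T_i(y')|\le\frac1{d-2q+1}\sum_{j\in\mathcal N_i\cup\{i\}}|y_j-y'_j|.$$
On vectors supported on $U$, it is therefore an $\ell_2$-contraction with factor $\vartheta=(1+\sqrt{8d})/(d-2q+1)<1$.

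**Few agents are rewarded in each window.** Put $L=\lfloor\xi/(8e^2Bp)\rfloor$. We may assume $\vartheta^{L-1}\le1/2$, since otherwise $T=0$ for small $c$. For small $c$ we also have $T\le2^{\xi N/8}$ and $T\sqrt N\vartheta^{L-1}\le1$.

Count rewards only until some agent leaves the ball $\|\theta-\theta^0\|\le1/\Gamma$. The count in $L$ consecutive batches is dominated by a binomial variable of mean at most $\xi N/(8e)$. It exceeds $\xi N/4$ with probability at most $2^{-\xi N/4}$. Except with probability $2^{-\xi N/8}$, no window among the first $T$ batches has such a count. We show that no agent then leaves the ball.

**Comparison.** Let $u_i^r=\alpha C_g$ if the batch used by agent $i$ in round $r$ contains a counted reward, and let $u_i^r=0$ otherwise. Define
$$x^{s,s}=0,\qquad x^{s,r+1}=\mathcal T(x^{s,r}+u^r).$$
By monotonicity and oddness, $\|\theta_i^t-\theta^0\|\le x_i^{0,t}$ up to and including the first exit time.

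Write $x^{0,t}=\sum_{s<t}(x^{s,t}-x^{s+1,t})$. Each difference starts with maximum norm at most $\alpha C_g$, and this norm never increases. During the next $(L-1)R$ rounds, both runs are supported on the closure of at most $\xi N/4$ agents, so their difference contracts in $\ell_2$. For $t\le TR$, this gives
$$\|x^{0,t}\|\le\alpha C_g\sum_{k<t}\min\big\{1,\sqrt N\vartheta^{\min\{k,(L-1)R\}}\big\}\le\alpha C_g\big(C\log N+TR\sqrt N\vartheta^{(L-1)R}\big).$$
Since $R\vartheta^{(L-1)R}\le\vartheta^{L-1}$, the right side is at most $\alpha C_g(C\log N+1)\le1/\Gamma$. No exit occurs, and Assumption 2 completes the proof. ∎

## Appendix D: Proof of Theorem 3

Ignore states with only one action. For $s\in\mathcal S_\mu$, define the margins
$$M_s^t=\min_i\theta_i^t(s,\mu(s))-\max_{i,\ a\ne\mu(s)}\theta_i^t(s,a),\qquad M^t=\min_{s\in\mathcal S_\mu}M_s^t.$$
It suffices to show $M^t\to\infty$. Call a trajectory *conforming* if it follows $\mu$, and *deviant* otherwise. Let $Z^t$ count all deviant trajectories at time $t$. Put $\omega^t=\sum_{r<t}\lambda^{t-1-r}Z^r$ and $\eta=\alpha/B$. Let $f_s^t$ be the product, over agents, of the fraction of the batch that conforms and visits $s$.

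By (2), a conforming gradient is nonnegative at $(s,\mu(s))$ and nonpositive at the other actions. Deviant trajectories contribute at most $C_g\eta\omega^{t+1}$ to $\alpha\|v_i^t\|$. The diameter is bounded by Lemma 2(a), so $1-\pi_{\theta_i^t}(\mu(s)|s)\ge c\min\{1,e^{-M_s^t}\}$. Range preservation now gives
$$M_s^{t+1}\ge M_s^t+c\alpha f_s^t\min\{1,e^{-M_s^t}\}-2C_g\eta\omega^{t+1}.\tag{12}$$

*Claim:* Suppose that at some time no deviant trajectory has occurred, $M\ge M_*:=\log(B/\epsilon)$, and $\psi\le\eta\epsilon$. If $\epsilon$ is small enough, then $M^t\to\infty$ with conditional probability at least $1-C\epsilon^\kappa$.

The claim at time zero with $\epsilon=2Bp_\mu$ gives the quantitative bound, which is trivial for larger $Bp_\mu$. For positivity, consider the event that until time $t_0$ all trajectories conform, and that in each iteration they all visit a state prescribed by cycling through $\mathcal S_\mu$. This event has positive probability. On it, (12) forces $M^{t_0}\to\infty$ and hence $\psi^{t_0}\to0$, uniformly as $t_0\to\infty$. The claim then applies. It remains to prove the claim.

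**Step 1: A stopping time.** Shift the starting time to zero. Choose $\kappa\in(0,1/2]$ with $\lambda\le C_1^{-2\kappa}$, and choose $\zeta\in(1/(1+\kappa),1)$. Set
$$\epsilon_t=\epsilon(1+\eta\epsilon t)^{-\zeta},\qquad n_t=\lceil\log_{C_1}\epsilon_t^{-1/2}\rceil.$$
Then $C_1^{n_t}\le C_1\epsilon_t^{-1/2}$ and $\lambda^{n_t}\le\epsilon_t^\kappa$.

Let $\tau$ be the first $t$ with $Be^{-M^t}>K\epsilon_t$, where $K\ge1$ is chosen at the end. Only constants written $C_K$ depend on $K$, and $\epsilon$ is small given $K$. Redefine $Z^t=0$ for $t\ge\tau$.

Before $\tau$, a trajectory is deviant with conditional probability at most $C_K\epsilon_t/B$. A conforming gradient has norm at most $C_K\epsilon_t/B$. Since $\epsilon_r\le(1+\epsilon)^{t-r}\epsilon_t$ for $r\le t$,
$$\mathbb E\,\omega^t\le C_K\epsilon_t,\qquad\text{and}\qquad\psi^t\le C_K\eta(\epsilon_t+\omega^t)\ \text{ for }t\le\tau.\tag{13}$$

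Put $Y_u=\sum_{u\le r<u+n_u}Z^r$ and
$$\mathcal L=\eta\sum_{u\ge0}\Big[Z^u\big(\epsilon_u^\kappa+\epsilon_u^{-1/2}\omega^u\big)+Y_u(Y_u-1)\Big].$$
Successive conditioning gives
$$\mathbb E\mathcal L\le C_K\eta\sum_u\big(\epsilon_u^{1+\kappa}+\epsilon_u^{3/2}+n_u^2\epsilon_u^2\big)\le C_K\eta\sum_u\epsilon_u^{1+\kappa}\le C_K\epsilon^\kappa.\tag{14}$$

**Step 2: Deviations have bounded total effect.** Scan forward in time. Whenever $Z^u\ge1$ and $u$ lies in no earlier excursion, call $[u,u+n_u)$ an *excursion*. Times outside all excursions are *free*. Fix $t\le\tau$, and call an excursion *simple* if it is finished by time $t$ and $Y_u=1$.

A single agent is not contagious. Over a simple excursion, Lemma 2(b) and (13) therefore show that some agent moves by at most $C_K\eta(\epsilon_u^{1/2}+\epsilon_u^{-1/2}\omega^u)$. The diameters at both ends are at most $C_K\eta(\epsilon_u^\kappa+\omega^u)$. Each margin thus changes by at most $C_K\eta(\epsilon_u^\kappa+\epsilon_u^{-1/2}\omega^u)$.

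At all other times use (12), and charge its negative terms to the deviant trajectories:

- The trajectory of a simple excursion is charged only after that excursion, for a total of at most $C\eta\lambda^{n_u}\le C\eta\epsilon_u^\kappa$.
- An excursion with $Y_u\ge2$ is charged at most $C\eta Y_u(Y_u-1)$.
- At most one other trajectory remains, in an unfinished excursion. It is charged at most $C$.

The total loss is at most $C+C_K\mathcal L$. By (14), $C_K\mathcal L\le1$ except with probability $C_K\epsilon^\kappa$. In that case, whenever $r$ is zero or free and $r\le t\le\tau$,
$$M_s^t\ge M_s^r+c\alpha\sum_{\text{free }u\in[r,t)}f_s^u\min\{1,e^{-M_s^u}\}-C.\tag{15}$$

**Step 3: The margins grow.** Before $\tau$, every agent follows $\mu$ with probability at least $1/2$ at each state of $\mathcal S_\mu$. Hence $f_s^u$ has conditional mean at least some $2c_1>0$, independent of $K$ and $B$. For small $\epsilon$, the variable $f_s^u-n_u\mathbf 1\{Z^u\ge1\}$ has conditional mean at least $3c_1/2$ and conditional second moment at most $2$. Its partial sums are lower bounds for the sums of $f_s^u$ over free times. Kolmogorov's maximal inequality on dyadic blocks shows that, except with probability $C\epsilon$,
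$$\sum_{\text{free }u<t}f_s^u\ge c_1t\qquad\text{for all }s\in\mathcal S_\mu\text{ and }1/\epsilon\le t\le\tau.$$

Put $z=M_s^t-M_*$. By (15), $z\ge-C$, and $M_s^u\le M_s^t+C$ for free $u<t$. Apply (15) again with $r=0$, using $\alpha e^{-M_*}=\eta\epsilon$. This gives
$$z+C\ge c\,\eta\epsilon t\,e^{-z}\qquad\text{for }1/\epsilon\le t\le\tau.$$
For $t<1/\epsilon$ we have $\eta\epsilon t\le1$. Since $\zeta<1$, both cases give $e^z\ge c_2(1+\eta\epsilon t)^\zeta$, with $c_2\in(0,1]$ independent of $K$. Equivalently, $Be^{-M^t}\le\epsilon_t/c_2$ for all finite $t\le\tau$. Taking $K=1/c_2$ yields $\tau=\infty$ and $M^t\to\infty$. ∎

## Appendix E: Proof of Lemma 3

Let $X_k\in[0,1]$ be adapted, with conditional means $\hat X_k$. Conditionally on the past, $\mathbb Ee^{X_k}\le e^{2\hat X_k}$ and $\mathbb Ee^{-X_k}\le e^{-\hat X_k/2}$. By Ville's inequality, each of
$$\sum X_k\le2\sum\hat X_k+\ell,\qquad\sum\hat X_k\le2\sum X_k+2\ell\tag{16}$$
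holds for all partial sums, except with probability $e^{-\ell}$.

Apply both bounds to each coordinate of $|g_i|/C_g$ for each honest agent. For use in Appendix G, also apply the second bound to each coordinate with all honest samples pooled. These are at most $3ND$ events, so they hold together with probability at least $1-\delta$. They give $F_i\le2\hat F_i$ and $\hat F_i\le3F_i$.

Suppose no honest link was dropped before round $t$. Let $e_v^s$ be the contribution of trusted Byzantine neighbors in step 4 of round $s$, with $e^{-1}=0$. The tests ensure
$$\|e_v^s\|\le2\Lambda\alpha C_g\,w|\mathcal B_v|,\qquad\sum_{s<t}|e_v^s|\le24\nu\Lambda\alpha R\,w|\mathcal B_v|F_v.\tag{17}$$
For $r\le t$, the honest messages satisfy
$$y_i^r=\theta^0+\sum_{s\le r}\sum_v(W^{r-s})_{iv}\big(\alpha g_v^s+e_v^{s-1}\big).\tag{18}$$
The formula for $\theta_i^r$ omits only the term $\alpha g_i^r$. By (5) and (17), two honest messages, or two honest parameters, differ by at most $2\Lambda\alpha C_g\le1/(8H)$. Honest links thus pass the first test.

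At this distance, the action probabilities of two agents differ by a factor of at most $e^{1/(4H)}$. Their trajectory laws differ by a factor of at most $\nu e^{1/4}$. On any trajectory, the absolute value of (2) differs by a factor of at most $e^{1/4}$. Hence $\hat F_v\le2\nu\hat F_i$, and so $F_v\le12\nu F_i$. Summing differences of (18) gives
$$\sum_{r\le t}|y_i^r-y_j^r|\le\alpha R\sum_v\chi_{ij}(v)\big(1+24\nu\Lambda w|\mathcal B_v|\big)F_v\le24\nu\Lambda\alpha RF_i.$$
Honest links also pass the second test, which completes the induction.

Finally, $W$ preserves the honest average. Use (17) with $F_v\le4\nu\hat F$ and $w\sum_v|\mathcal B_v|\le|\mathcal B|$ to obtain (7). ∎

## Appendix F: Proof of Theorem 4

Work on the event of Lemma 3, and measure time in periods. Constants in this proof may depend on the sample path. Let $d_i(s)$ be the probability that agent $i$ visits $s$, and let $Q_i$ be its current action-value function. Call $s$ *recurrent* if $\sum_{\text{periods}}\sum_id_i(s)=\infty$.

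We prove by backward induction that, at a recurrent state, every action has infinite total sampling probability and every honest value converges to the optimal value. States with one action follow directly from the induction hypothesis. For any other recurrent $s$, drop $s$ from the notation and define
$$X_{ab}=\sum_{\text{periods}}\frac1n\sum_id_i\pi_i(a)\pi_i(b),\qquad X_a=\sum_{b\ne a}X_{ab}.$$
Define $Y_{ab}$ in the same way, with the extra factor $Q_i(a)-Q_i(b)$.

By (2), the accumulated conditional mean of $\bar g(a)$ is $\sum_{b\ne a}Y_{ab}$. Also $\hat F(a)\le C_g\ell+2C_gX_a$, and the accumulated conditional variance of $\bar g(a)$ is at most $2C_g^2X_a$. The martingale convergence theorem and strong law make the noise $o(X_a)+O(1)$ almost surely. Fix $2\varepsilon C_g<\Delta_1<\Delta_2<\Delta$. Then (7) gives
$$\Big|\frac{\bar\theta(a)}{\alpha R}-\sum_{b\ne a}Y_{ab}\Big|\le\Delta_1X_a+O(1).\tag{19}$$

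Let $I$ be the nonempty set of actions with $\sum_{\text{periods}}\sum_id_i\pi_i(a)=\infty$. For $b\notin I$, all $X_{ab}$ and $Y_{ab}$ are bounded, and hence so is $\bar\theta(b)$. For $a\in I$, all possible successor states are recurrent, so $Q_i(a)\to Q^*(a)$ by induction. Therefore
$$Y_{ab}\ge\Delta_2X_{ab}-O(1)\qquad\text{if }a,b\in I\text{ and }Q^*(a)>Q^*(b).\tag{20}$$

By (19) and (20), the worst action $a_-$ in $I$ has a logit that is bounded above. Honest logits stay within a constant of their average. Any $b\notin I$ would thus satisfy $\pi_i(b)\ge c\pi_i(a_-)$, which is a contradiction. So $I$ contains all actions.

Number the actions $1,\dots,K$ by decreasing $Q^*$. Then
$$\bar\theta(1)/(\alpha R)\ge(\Delta_2-\Delta_1)X_1-O(1).$$
This logit is bounded below, so $\pi_i(1)\ge c\pi_i(K)$. As $1-\pi_i(1)\ge\pi_i(K)$, we get $\pi_i(1)(1-\pi_i(1))\ge c\pi_i(K)$. Hence $X_1\to\infty$ and $\bar\theta(1)\to\infty$.

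Let $a\ge2$, and suppose that all logits with index $b>a$ are bounded above. Then $\pi_i(b)/\pi_i(1)\to0$, so $X_{ab}=o(X_{a1})+O(1)$. It follows that
$$\frac{\bar\theta(a)}{\alpha R}\le-(\Delta_2-\Delta_1)\sum_{b<a}X_{ab}+C\sum_{b>a}X_{ab}+O(1)\le O(1).$$
Descending from $a=K$ bounds every suboptimal logit above. Thus $\pi_i(1)\to1$, and the value at $s$ converges to the optimum.

This completes the induction. Initial states are recurrent, and so are all successors of recurrent states. The conclusion therefore holds at every state. ∎

## Appendix G: Proof of Theorem 5

Work on the event of Appendix E. Let $z_{i,h}$ be the right logit minus the wrong logit at level $h$, so the return is $J_i=\prod_h\varsigma(z_{i,h})$. The gradient of the right logit is $\varsigma(-z_{i,h})$ on success and zero otherwise. The gradient of the wrong logit is its negative. Put
$$x_h=\sum_{\text{periods}}\frac1n\sum_iJ_i\,\varsigma(-z_{i,h}),\qquad u_h=\frac{\alpha Rx_h}2.$$
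Both coordinates at level $h$ have $\hat F=\ell+x_h$. The pooled bound (16) shows that the accumulated average gradient of the right logit is at least $x_h/2-\ell/n$. By (7) and the bound on disagreement,
$$z_{i,h}\ge2\alpha R\Big(\frac{x_h}2-\frac\ell n-\varepsilon(\ell+x_h)\Big)-\frac1{4H}\ge u_h-\frac1{2H}.\tag{21}$$

The potential $\Psi=\sum_h\log\varsigma(u_h)$ starts at $-H\log2$, never decreases, and stays negative. By (21), every honest return is at least $e^{\Psi-1/2}$.

Suppose a period begins with $J_i<1/2$. By a union bound, some level has $\varsigma(-z_{i,h})\ge1/(2H)$. The bound on disagreement gives $\varsigma(-z_{j,h})\ge c/H$ for all honest $j$, and (21) gives $\varsigma(-u_h)\ge c/H$. During this period $u_h$ increases by at least $c\alpha Re^\Psi/H$. Hence $\Psi$ increases by at least
$$\frac cH\min\Big\{1,\frac{\alpha Re^\Psi}{H}\Big\}.$$
At most $CH(1+H2^k/(\alpha R))$ such periods begin with $2^{-k}\le e^\Psi<2^{1-k}$. Summing over $1\le k\le H$ and substituting $\alpha R$ proves (8). ∎

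## References

[1] Anonymous, "Byzantine-resilient decentralized parallel policy gradient," manuscript.

[2] J. Baxter and P. L. Bartlett, "Infinite-horizon policy-gradient estimation," *Journal of Artificial Intelligence Research*, vol. 15, pp. 319–350, 2001.

[3] X. Fan, Y. Ma, Z. Dai, W. Jing, C. Tan, and B. K. H. Low, "Fault-tolerant federated reinforcement learning with theoretical guarantee," in *NeurIPS*, 2021.

[4] P. Jordan, F. Grötschla, F. X. Fan, and R. Wattenhofer, "Decentralized federated policy gradient with Byzantine fault-tolerance and provably fast convergence," arXiv:2401.03489, 2024.

[5] S. Ganesh, J. Chen, G. Thoppe, and V. Aggarwal, "Global convergence guarantees for federated policy gradient methods with adversaries," arXiv:2403.09940, 2024.

[6] Y. Chen, X. Zhang, K. Zhang, M. Wang, and X. Zhu, "Byzantine-robust online and offline distributed reinforcement learning," arXiv:2206.00165, 2022.

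[7] S. Maity and A. Mitra, "Learning from unreliable trajectories: Adversarially-robust federated Q-learning," arXiv:2610.06918, 2026.

[8] Z. Wu, T. Chen, and Q. Ling, "Byzantine-resilient decentralized stochastic optimization with robust aggregation rules," *IEEE Transactions on Signal Processing*, vol. 71, pp. 3179–3195, 2023.

[9] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," in *ICML*, 2025.

[10] S. Zhang, C. Qian, X. Liu, and C. Zou, "Toward exact convergence in Byzantine-robust decentralized learning: A statistical identification approach," arXiv:2604.10013, 2026.

[11] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *ICML*, 2021.

[12] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," in *NeurIPS*, 2018.

[13] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE Journal on Selected Areas in Communications*, vol. 31, no. 4, pp. 766–781, 2013.

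[14] H. Zhang and S. Sundaram, "Robustness of complex networks with implications for consensus and contagion," arXiv:1203.6119, 2012.

[15] A. Coja-Oghlan, U. Feige, M. Krivelevich, and D. Reichman, "Contagious sets in expanders," in *SODA*, 2015.

[16] J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, and D. Schuurmans, "Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates," in *NeurIPS*, 2024.

[17] S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, and J. Mei, "REINFORCE converges to optimal policies with any learning rate," in *NeurIPS*, 2025.

[18] W. Chung, V. Thomas, M. C. Machado, and N. Le Roux, "Beyond variance reduction: Understanding the true impact of baselines on policy optimization," in *ICML*, 2021.

[19] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the American Mathematical Society*, vol. 43, no. 4, pp. 439–561, 2006.

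[20] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Memoirs of the American Mathematical Society*, vol. 195, no. 910, 2008.
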